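# The Asymptotic Price of an Unknown Horizon and Unknown Data Arrivals in Hybrid Bandits with Heterogeneous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid bandit combines offline data with online interaction. When both consist of rewards, the optimal instance-dependent regret can be reached without knowing the horizon $T$. We show that this fails when the offline data are pairwise comparisons, and we determine by how much.

We consider $K$ arms with Gaussian rewards, means in $[0,1]$, Bradley–Terry comparisons, known bias bounds, and a unique best arm of mean below 1. Regret is compared, up to $o(\ln T)$, with the value of a covering program. For $O(\ln T)$ offline samples, with at least half of each type available at the start, this value is the optimal regret of consistent policies that know the horizon and the arrival schedule.

For a fixed dataset and an unknown horizon, the best ratio that can be guaranteed for all $K$ is exactly $e$, even when the comparisons are unbiased. If comparisons keep arriving on an unknown schedule, the best ratio is $(1+o(1))\ln K$ under worst-case pairwise bias bounds, and $\Theta(\log K)$ without bias. With offline rewards, both ratios equal 1. The upper bounds extend to a general class of structured models. The lower bounds encode online covering problems in comparison datasets.

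## 1 Introduction

Offline data can replace part of a bandit learner's exploration. The homogeneous case, where offline and online samples are both rewards, is well understood. Cheung and Lyu (2024) showed how to use biased samples when a bound on the bias is known. Prevost et al. (2025, 2026) reached the exact asymptotic constant with an index policy that needs no horizon. Gur and Momeni (2022) let auxiliary samples arrive during play, and showed that knowing the arrival process does not improve the optimal rate.

He et al. (2025) introduced hybrid bandits with *heterogeneous* data: comparisons offline and rewards online, or the reverse. Their algorithm for offline comparisons eliminates arms and is tuned to the horizon. They ask for algorithms that keep strong guarantees throughout learning. We study the strongest form of that question:

> *Can one policy extract the full value of heterogeneous offline data at all times, as it can with homogeneous data?*

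It cannot, and the worst-case loss can be determined exactly. Table 1 summarizes the results.

| Offline → online | Horizon and schedule known† | Fixed data, horizon unknown | Schedule unknown |
|---|---|---|---|
| rewards → rewards | $1$ | $1$ | $1$ |
| unbiased comparisons → rewards | $1$ | $e$ | $\Theta(\log K)$ |
| comparisons with worst-case bias bounds → rewards | $1$ | $e$ | $(1+o(1))\ln K$ |
| any model of Section 2 with $A$ actions | $1$ | $\le e$ | $\le(1+o(1))\ln A$ |

*Table 1: Best guaranteed ratio between regret and the benchmark (2), up to $o(\ln T)$, over regular instances (Section 2). The value $e$ is a supremum over $K$. †For schedules under which each offline count at most doubles.*

**Why heterogeneity matters.** By round $t$, a consistent learner needs about $\ln t$ units of evidence against every alternative instance. Without offline data, the cheapest way to collect this evidence scales linearly in $\ln t$. With offline rewards, it splits into one problem per arm. In both cases, exploration that is optimal now remains useful later.

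Comparisons couple the arms, so one pull can be evidence about many of them. They also give different alternatives different head starts. The cheapest exploration for the present can then be useless later, and the regret paid for it cannot be recovered. Exploration becomes an online covering problem.

**Contributions.** The following statements concern regular instances and hold up to $o(\ln T)$.

- We identify the optimal regret of an informed learner, for logarithmic-size datasets that at most double (Theorem 1).
- For a fixed dataset, we give a policy that loses a factor $e$ without knowing the horizon. No smaller factor works for all $K$, even with unbiased comparisons (Theorem 2).
- For unknown arrivals, we give a policy that loses a factor $(1+o(1))\ln K$. The leading constant is optimal under suitable pairwise bias bounds, and the order is optimal without bias (Theorem 3).
- We show that ignoring arms that the offline data have ruled out can cost a factor $\Omega(K)$ under pairwise bias bounds (Proposition 5).

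**Related work.** Our benchmark extends the program of Graves and Lai (1997). The constant $e$ comes from online bidding (Chrobak et al., 2008), and logarithmic ratios come from online covering (Alon et al., 2009; Buchbinder and Naor, 2009). Appendix B explains what we take from these works.

## 2 Problem Setup

We write $L=\ln T$, $\sigma(x)=1/(1+e^{-x})$, and $|z|$ for the sum of the coordinates of a nonnegative vector.

**General model.** There is a finite set $\mathcal A$ of $A\ge2$ online actions and a finite set $\mathcal B$ of offline sample types. Each source $u\in\mathcal U=\mathcal A\sqcup\mathcal B$ produces independent samples from a known one of two families, $\mathcal N(\theta_u,1)$ or $\mathrm{Ber}(\sigma(\theta_u))$. The instance $\theta$ lies in a known closed set $\Theta\subseteq[-1,1]^{\mathcal U}$.

Let $d_u(x,y)$ be the KL divergence between the laws with parameters $x$ and $y$. On $[-1,1]^2$ it is Lipschitz, at most 2, and zero only when $x=y$. The gaps $\Delta_a(\theta)\ge0$ are known continuous functions of the online coordinates, with $\min_a\Delta_a=0$. We extend them to $[-1,1]^{\mathcal A}$ with the same properties.

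**Three settings.** Let $\mu,\mu^{\rm off}\in[0,1]^K$ be the online and offline means.

- **RA (offline relative, online absolute).** Arm $i$ gives a reward $\mathcal N(\mu_i,1)$ and has gap $\max_j\mu_j-\mu_i$. An offline comparison of $i$ and $j$ has law $\mathrm{Ber}(\sigma(\mu_i^{\rm off}-\mu_j^{\rm off}))$. The learner knows bounds
$$|(\mu^{\rm off}_i-\mu^{\rm off}_j)-(\mu_i-\mu_j)|\le V_{i,j}.$$
The model is *unbiased* if $V=0$.
- **AR (offline absolute, online relative).** Offline samples are $\mathcal N(\mu_i^{\rm off},1)$, with known bounds $|\mu_i^{\rm off}-\mu_i|\le V_i$. An action is a Bradley–Terry duel $(i,j)$ with $i\le j$. Its gap is the average of $\sigma(\max_l\mu_l-\mu_k)-\frac12$ over $k=i,j$.
- **AA (homogeneous).** The online part is as in RA and the offline part is as in AR.

**Regular instances.** Let $\mathrm{Alt}(a)=\{\lambda\in\Theta:\Delta_a(\lambda)>0\}$, with closure $W(a)$. An instance $\theta$ is *regular* if it has a unique optimal action $a^*$ and the set
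$$\Lambda=\{\lambda\in\mathrm{Alt}(a^*):\lambda_{a^*}=\theta_{a^*}\}$$
is dense in $\{\lambda\in W(a^*):\lambda_{a^*}=\theta_{a^*}\}$.

In all three settings, an instance whose best arm is unique and has mean below 1 is regular. In AR, the constraint on $\lambda_{a^*}$ is vacuous. In RA and AA, the admissible pairs $(\mu,\mu^{\rm off})$ form a convex set. A tie between arm $i$ and $a^*$ is then broken by mixing with an unbiased instance that keeps the mean of $a^*$ and gives arm $i$ mean 1.

**Schedules and policies.** A *schedule* is a deterministic nondecreasing sequence $N(t)\in\mathbb N^{\mathcal B}$. Before round $t$, the learner has seen $N_b(t)$ samples of type $b$. A *static* schedule is constant, which is the usual offline dataset.

An *informed* policy knows $T$ and all future counts, but not future outcomes. A *horizon-aware* policy knows $T$ but not future counts. An *anytime* policy knows neither. Let $T_a(t)$ count the plays of $a$ through round $t$, and let $\mathrm{Reg}(N,T)=\sum_a\Delta_a\mathbb E\,T_a(T)$.

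**Benchmark.** Fix a regular instance. If regret $z_a$ is spent on each action $a$ and the offline counts are $\nu$, the evidence against the closest alternative is
$$I(z,\nu)=\inf_{\lambda\in\Lambda}\Big\{\sum_{a\ne a^*}\frac{z_a}{\Delta_a}d_a(\theta_a,\lambda_a)+\sum_b\nu_b\,d_b(\theta_b,\lambda_b)\Big\}.\tag{1}$$
Empty infima are $+\infty$. The benchmark is
$$\mathcal C(N,T)=\min\big\{|z|:\ z\in\mathbb R_+^{\mathcal A},\ I(z,N(t))\ge\ln t\text{ for all }t\le T\big\}.\tag{2}$$

The function $I$ is nondecreasing and positively homogeneous, and it is Lipschitz if $\Lambda\neq\emptyset$. By continuity of the gaps, the online coordinates of alternatives stay away from those of $\theta$. So there is $\kappa\in(0,1]$ such that
$$I(z+h\mathbf 1,\nu)\ge I(z,\nu)+\kappa h\quad\text{for all }h\ge0.\tag{3}$$
In particular $\mathcal C(N,T)\le AL/\kappa$.

**Definition 1.** Fix a class of schedules. A policy is *consistent* if $\sup_N\mathrm{Reg}(N,T)=o(T^p)$ for every instance and every $p>0$. It is *$\rho$-competitive* if it is consistent and, for every regular instance,
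$$\sup_N\big[\mathrm{Reg}(N,T)-\rho\,\mathcal C(N,T)\big]\le o(\ln T).$$

The supremum over $N$ is needed because any one fixed dataset becomes negligible as $T\to\infty$.

## 3 Algorithm and Main Results

### 3.1 The HybCover algorithm

Let $\hat\theta_{u,n}$ be the maximum likelihood estimate from the first $n$ samples of source $u$, clipped to $[-1,1]$, with $\hat\theta_{u,0}=0$. Play counts below are cumulative over all stages.

> **Algorithm 1: HybCover.** For stages $k=1,2,\dots$, take a budget $B=B_k\ge1$ and set $m=\lceil B^{0.9}\rceil$ and $M=\lceil B^{1.1}\rceil$.
>
> 1. **Estimate.** Bring every action's play count up to $m$. Set $\tilde\theta_a=\hat\theta_{a,m}$ and $\hat\Delta_a=\max\{\Delta_a(\tilde\theta),B^{-0.1}\}$. Choose $\hat a$ with $\Delta_{\hat a}(\tilde\theta)=0$.
> 2. **Spend.** Choose $z=z^k\ge0$ with $|z|\le B$. Define the weights $w_{\hat a}=M$, $w_a=z_a/\hat\Delta_a$ for $a\ne\hat a$, and $w_b=w_b(t)=\min\{N_b(t),M\}$. Put $n_u=\lceil w_u\rceil\le M$. Bring each action's play count up to $n_a$.
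> 3. **Exploit.** In each round $t$, compute
> $$Z_t=\min_{\lambda\in W(\hat a)}\sum_un_u\,d_u(\hat\theta_{u,n_u},\lambda_u).$$
> If $\ln t\le\max\{B^{0.8},Z_t-\sqrt B\}$, play $\hat a$. Otherwise the stage *expires* and the next one starts in the same round.

To choose $z$, a stage uses the predicted evidence
$$\hat I_t(z)=\min_{\lambda\in W(\hat a)}\sum_uw_u\,d_u(\tilde\theta_u,\lambda_u),\qquad\text{where }\tilde\theta_b=\hat\theta_{b,w_b(t)}.$$
We use four rules for the budgets and the spending.

- **PLAN (informed).** Let $B_k=k+\sqrt L$, and use $\tilde\theta_b=\hat\theta_{b,w_b(1)}$ for all $t$. Choose any $z$ with $|z|\le B$ and $\hat I_t(z)\ge\ln t+B^{0.8}$ for all $t\le T$. If none exists, choose $z=0$.
- **BID (anytime, static data).** Draw $U$ uniformly from $[0,1]$ once, and let $B_k=e^{k+U}$. Choose $z$ to maximize $\hat I_t(z)$, which here does not depend on $t$.
- **COVER (anytime).** Let $B_k=k$, $z^1=\mathbf 1/A$ and $\gamma=1/(2+\ln A)$. When stage $k$ expires in round $t$, take a minimizer $\lambda$ in $\hat I_t(z^k)$. Put $g_{\hat a}=0$ and $g_a=d_a(\tilde\theta_a,\lambda_a)/\hat\Delta_a$ otherwise. Update as follows, using $\mathbf 1$ in place of $g$ if $g=0$:
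$$z_a^{k+1}=z_a^k+\frac\gamma A+(1-\gamma)\frac{z_a^kg_a}{\langle z^k,g\rangle}.$$
- **LOCAL (anytime, AA only).** Proceed as in COVER, but set $z^{k+1}=z^k+\mathbf e_i$ for an arm $i\ne\hat a$ with $\lambda_i\ge\lambda_{\hat a}$.

### 3.2 Regret bounds

**Theorem 1 (informed learners).** *In every model of Section 2:*

*(a) Fix a consistent policy, possibly informed, a regular instance, and $R<\infty$. Then $\mathrm{Reg}(N,T)\ge\mathcal C(N,T)-o(\ln T)$, uniformly over schedules in its class with $|N(T)|\le R\ln T$.*

*(b) PLAN is $1$-competitive on the schedules with $N(T)\le2N(1)$.*

**Theorem 2 (unknown horizon).**

*(a) In every model of Section 2, BID is $e$-competitive on static schedules.*

*(b) For every $\rho<e$ there is a $K$ such that, in unbiased RA with $K$ arms, no anytime policy is $\rho$-competitive on static schedules.*

**Theorem 3 (unknown arrivals).**

*(a) In every model of Section 2, COVER is $(\ln A+100\ln\ln(3A))$-competitive on all schedules.*

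*(b) For every $\varepsilon>0$ and all large $K$, there are bias bounds $V$ for RA with $K$ arms under which no horizon-aware policy is $(1-\varepsilon)\ln K$-competitive.*

*(c) There is a universal $c>0$ such that, for all large $K$, no horizon-aware policy is $c\ln K$-competitive in unbiased RA.*

*Parts (b) and (c) hold already on the schedules with $N(T)\le2N(1)$.*

**Remark 1.** Both parts of Theorem 1 apply to the schedules used in the lower bounds. The losses are therefore relative to one actual policy, PLAN, which does not know the instance.

The next two results show that the losses vanish for homogeneous data, and that the usual design principle can lose much more.

**Proposition 4.** *In AA, LOCAL is $1$-competitive on all schedules.*

**Proposition 5.** *For every $K\ge3$ and $\Gamma\ge1$, there are bias bounds $V$, a regular RA instance, an arm $k$, and a sequence of static datasets and horizons $T\to\infty$ with $\mathcal C(N,T)=\Theta(\ln T)$, such that:*

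- *the offline data alone have divergence at least $\Gamma\ln T$ against every instance in which $k$ is optimal;*
- *every consistent policy with $\mathbb E\,T_k(T)=o(\ln T)$ has regret at least $\frac{K-2}{17}\,\mathcal C(N,T)$ for large $T$.*

## 4 Conclusion

At leading order, the value of offline comparisons depends on what the learner knows about the future. In the worst case over regular RA instances and bias bounds, an unknown horizon costs a factor $e$ and an unknown arrival schedule costs a factor $(1+o(1))\ln K$. Neither cost arises with offline rewards.

The $o(\ln T)$ terms depend on the instance and have not been optimized. The hard instances have many arms, and their offline data supply almost all of the required evidence. We do not determine the exact ratios in AR, or the leading constant in Theorem 3(c).

## A Notation

| Notation | Meaning |
|---|---|
| $a,\ b,\ u$ | an online action, an offline type, any source |
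| $z_a$ | regret spent on action $a$ |
| $I,\ \hat I_t,\ Z_t$ | true, predicted and observed evidence |
| $B,\ m,\ M$ | a stage's budget, estimation sample size and sample cap |
| $z^\circ,\ B^\circ$ | a padded optimal solution of (2) and its cost |
| $S_j,\ c_k$ | sets and costs of an encoded covering problem |
| $\psi(x,h)$ | $\mathrm{KL}\big(\mathrm{Ber}(\sigma(x)),\mathrm{Ber}(\sigma(x+h))\big)$ |

## B Detailed Comparisons with Existing Works

### B.1 Comparison with He et al. (2025)

Their instance-dependent RA bound credits an arm only for its direct comparisons with the best arm, and their instance-dependent lower bounds treat equal gaps. Program (2) uses the whole comparison graph and allows arbitrary gaps.

They state pairwise bias bounds and RA gaps on the probability scale. Theorem 1 and our general upper bounds cover that choice at regular instances. Our RA lower bounds use the log-odds bounds and reward gaps of Section 2.

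### B.2 Comparison with Prevost et al. (2025, 2026) and Gur and Momeni (2022)

In these works each auxiliary sample concerns a single arm. Proposition 4 is a version of their positive results in our model, included for contrast. Theorems 2 and 3 show that neither horizon-free optimality nor cost-free adaptation to arrivals extends to comparisons.

### B.3 Comparison with structured bandits and online covering

Estimating the instance, solving an allocation program, and verifying the result is a standard design (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2023). Lattimore and Szepesvári (2017) showed that optimal play may require arms known to be suboptimal. Proposition 5 is the analogue for offline comparisons.

The randomized budgets in BID and the weighting argument in Appendix D.4 follow online bidding (Chrobak et al., 2008). The update in COVER and the nested-set adversary in Appendix D.5 adapt standard online covering techniques (Alon et al., 2009; Buchbinder and Naor, 2009; Gupta and Nagarajan, 2014).

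The new parts are the two reductions. These algorithms keep their ratios when the constraints must be estimated, and comparison datasets can encode their hard instances.

## C Proofs of the Upper Bounds

Constants here may depend on the model and the instance, but not on $N$ or $T$. We attach an infinite i.i.d. sequence to each source, so every $\hat\theta_{u,n}$ is defined whether or not it is observed.

### C.1 Consistency

**Lemma 1.** *For every rule and every instance, Step 3 has total expected regret $O(1)$, and Steps 1 and 2 occupy $O(L^2)$ rounds. Hence all four policies are consistent.*

*Proof.* A stage that expires by round $T$ has $B^{0.8}<L$, and the next budget is at most $eB$. So all budgets reached are $O(L^{1.25})$. Steps 1 and 2 play an action only while its count is below $M=O(L^2)$. This proves the second claim.

For the first claim, fix a stage, conditioning on $U$ for BID. Continuity of the gaps and Lemma 7 give $\Pr(\Delta_{\hat a}(\theta)>0)\le Ce^{-cm}$. On that event $\theta\in W(\hat a)$, so for all $t$,
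$$Z_t\le Y:=\sum_u\max_{1\le n\le M}n\,d_u(\hat\theta_{u,n},\theta_u).$$

Each term $X=n\,d_u(\hat\theta_{u,n},\theta_u)$ satisfies $X\le2M$ and $\Pr(X\ge y)\le2e^{-y}$. Thus $\mathbb Ee^X\le1+4M$. Independence across sources gives $\mathbb Ee^Y\le(5M^2)^{|\mathcal U|}$.

A suboptimal $\hat a$ is exploited only in rounds $t\le\max\{e^{B^{0.8}},e^{Y-\sqrt B}\}$. The expected number of such plays is therefore at most
$$Ce^{B^{0.8}-cB^{0.9}}+(5M^2)^{|\mathcal U|}e^{-\sqrt B}.$$
Successive budgets differ by at least 1, so the sum over stages is bounded. ∎

### C.2 Good event and properties of Algorithm 1

Define
$$\mathcal E=\big\{|\hat\theta_{u,n}-\theta_u|\le L^{0.005}n^{-0.45}\text{ for all }u\text{ and all }n\ge1\big\}.$$
Lemma 7 and a union bound give $\Pr(\mathcal E^c)\le Ce^{-cL^{0.01}}$. By Lemma 1, Steps 1 and 2 contribute $o(1)$ expected regret on $\mathcal E^c$.

Fix a regular instance and $\eta\in(0,1)$. Let $z^*$ solve (2), and set
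$$z^\circ=z^*+\eta L\mathbf 1,\qquad B^\circ=|z^\circ|=\mathcal C(N,T)+\eta AL=O(L).$$
For PLAN, assume $N(T)\le2N(1)$.

**Lemma 2.** *Fix $\bar\rho\ge1$. For $T$ large, uniformly in $N$, the following hold on $\mathcal E$ in every stage with $B\ge\sqrt L$.*

*(i) $\hat a=a^*$, and $\Delta_a\le(1+\eta)\hat\Delta_a$ for all $a$.*

*(ii) If the stage expires in round $t\le T$, then $\hat I_t(z^k)<\ln t+B^{0.8}$.*

*(iii) If $\eta L\le B\le\bar\rho B^\circ$, then $\hat I_t(z^\circ)\ge\ln t+2B^{0.8}$ for all $t\le T$.*

*Proof.* We have $L^{0.005}\le B^{0.01}$, so $|\tilde\theta_a-\theta_a|\le B^{-0.395}$. Hence $\hat a=a^*$ and $\hat\Delta_a=\Delta_a+o(1)$, which proves (i).

Let $F_w(\lambda)=\sum_uw_ud_u(\theta_u,\lambda_u)$, and suppose all weights are at most $M$. Replacing $\theta_a$ by $\tilde\theta_a$ changes $F_w$ by $O(MB^{-0.395})$. A term whose estimate uses $n\le M$ samples and whose weight is at most $2n$ changes by $O(B^{0.01}M^{0.55})$. This covers every term of $Z_t$ and the offline terms of $\hat I_t$, including those of PLAN. Rounding the weights costs $O(1)$. Therefore
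$$\text{the objectives in }Z_t\text{ and }\hat I_t\text{ are within }O(B^{0.71})\text{ of }F_w,\text{ uniformly in }\lambda.\tag{4}$$
At expiry $Z_t<\ln t+\sqrt B$, so (ii) follows.

For (iii), define $\Phi(w)=\min_{\lambda\in W(a^*)}F_w(\lambda)$ on the compact space $[0,\infty]^{\mathcal U}$, with $\infty\cdot0=0$. We check that $\Phi$ is continuous.

- It is lower semicontinuous, as the minimum of a jointly lower semicontinuous function over a compact set.
- It is upper semicontinuous. If $\Phi(w)<\infty$, a minimizer has $\lambda_u=\theta_u$ wherever $w_u=\infty$, and the same $\lambda$ can be used at nearby weights.

Thus $\min\{\Phi,2\}$ is uniformly continuous.

Let $w^\circ$ have coordinates $z_a^\circ/\Delta_a$ for $a\ne a^*$, $\infty$ for $a^*$, and $N_b(t)$ for $b\in\mathcal B$. By regularity and (3),
$$\Phi(w^\circ)=I(z^\circ,N(t))\ge\ln t+\kappa\eta L.$$
The last expression is at most $2L$.

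Let $w$ be the weights that the stage assigns to $z^\circ$. Since $|z^\circ|=O(L)$ and $M/L\to\infty$, these are at most $M$. For the same reasons, $w/L$ and $w^\circ/L$ are $o(1)$ apart in $[0,\infty]^{\mathcal U}$, uniformly in $N$ and $t$. Homogeneity and uniform continuity give $\Phi(w)\ge\ln t+\kappa\eta L-o(L)$. Now (4) and $B^{0.8}=o(L)$ give (iii). ∎

For each rule we will show that the budgets reached on $\mathcal E$ are $O(L)$. Step 1 and all stages with $B<\sqrt L$ then cost $o(L)$. Since play counts are cumulative, Lemma 1 and Lemma 2(i) give
$$\mathrm{Reg}(N,T)\le(1+\eta)\,\mathbb E[\mathbf 1_{\mathcal E}\,\Sigma]+o(L),\qquad\Sigma:=\sum_a\max_kz_a^k,$$
where the maximum is over the stages reached. Because $\eta$ is arbitrary, a bound $\mathbb E[\mathbf 1_{\mathcal E}\Sigma]\le\rho B^\circ+O(\eta L+1)$ proves that the rule is $\rho$-competitive. We work on $\mathcal E$ below.

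### C.3 Proof of Theorems 1(b) and 2(a)

Under PLAN, a stage that finds a vector never expires, by Lemma 2(ii). Earlier stages use $z=0$. By Lemma 2(iii), a vector is found no later than the first stage with $B\ge B^\circ$. Hence $\Sigma\le B^\circ+1$.

Under BID, consider the first stage with $B\ge B^\circ$. If it is reached, then $\hat I_t(z^k)\ge\hat I_t(z^\circ)$, so by Lemma 2(ii) and (iii) it does not expire by round $T$. Its budget is $B^\circ e^{U'}$, where $U'$ is uniform on $[0,1)$. Summing the geometric budgets gives
$$\mathbb E[\mathbf 1_{\mathcal E}\Sigma]\le B^\circ\,\mathbb E[e^{U'}]\,\frac e{e-1}=eB^\circ.\qquad∎$$

### C.4 Proof of Theorem 3(a)

The vectors $z^k$ are nondecreasing, with $|z^k|=k$ and $z_a^k\ge\gamma k/A$. Put $\rho=\ln A+100\ln\ln(3A)$, $k_0=\lceil B^\circ\rceil$ and $k_1=\lceil\rho k_0\rceil$. Suppose that stages $k_0,\dots,k_1-1$ all expire by round $T$.

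In such a stage, using the minimizer $\lambda$ as a candidate for $z^\circ$ gives
$$\hat I_t(z^\circ)\le\hat I_t(z^k)+\langle z^\circ-z^k,g\rangle.$$
By Lemma 2(ii) and (iii), $\langle z^\circ,g\rangle>\langle z^k,g\rangle$. In particular $g\ne0$.

Let $x_a=z_a^{k+1}/z_a^k-1$. Then $x_a\ge(1-\gamma)g_a/\langle z^k,g\rangle$. For large $T$ we also have $x_a\le A/(\gamma k)\le\gamma$, and so $\ln(1+x_a)\ge(1-\gamma)x_a$. It follows that
$$\sum_az_a^\circ\ln\frac{z_a^{k+1}}{z_a^k}\ge(1-\gamma)^2\frac{\langle z^\circ,g\rangle}{\langle z^k,g\rangle}\ge(1-\gamma)^2.$$

Sum over $k$, use $z_a^{k_1}/z_a^{k_0}\le Ak_1/(\gamma k_0)$, and divide by $k_0\ge B^\circ$. This gives
$$(1-\gamma)^2(\rho-1)\le\ln\frac{A(\rho+1)}\gamma.$$
The left side is at least $\ln A-3+25\ln\ln(3A)$. The right side is at most $\ln A+2\ln\ln(3A)+\ln202$. Since $\ln\ln(3A)>0.58$, this is a contradiction. Hence $\Sigma\le k_1\le\rho B^\circ+O(1)$. ∎

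### C.5 Proof of Proposition 4

Suppose a stage with $\eta L\le k\le3B^\circ$ expires in round $t\le T$, with minimizer $\lambda$ and chosen arm $i$. Let $\lambda'$ agree with $\lambda$ on the online and offline coordinates of $i$ and $a^*$, and with $\theta$ elsewhere. In AA the set $\Theta$ is a product over arms, so $\lambda'\in W(a^*)$. Using $\lambda'$ as a candidate and the error bounds behind (4), we get
$$\hat I_t(z^\circ)\le\hat I_t(z^k)+(z_i^\circ-z_i^k)g_i+O(B^{0.71}).$$

Lemma 2(ii) and (iii) force $z_i^k<z_i^\circ$. Such coordinates can be incremented at most $B^\circ+A$ times in total. Hence $\Sigma\le B^\circ+\eta L+A+1$. ∎

## D Proofs of the Lower Bounds

### D.1 Change of measure and proof of Theorem 1(a)

Write $z_a(t)=\Delta_a\mathbb E\,T_a(t)$ for a policy's expected spending.

**Lemma 3.** *Fix a consistent policy, a regular instance and $R<\infty$. Then $I(z(t),N(t))\ge\ln t-o(L)$, uniformly over $t\le T$ and over schedules with $|N(T)|+\mathrm{Reg}(N,T)\le RL$.*

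*Proof.* Fix $\lambda\in\Lambda$. By the chain rule, the divergence between the histories through round $t$ under $\theta$ and $\lambda$ is the expression in braces in (1), evaluated at $(z(t),N(t))$. Call it $F(\lambda)$.

Lemma 8, applied to the event $\{T_{a^*}(t)\le t/2\}$, gives
$$\mathrm{Reg}_\theta(N,T)+\mathrm{Reg}_\lambda(N,T)\ge\frac t4\min\Big\{\min_{a\ne a^*}\Delta_a(\theta),\ \Delta_{a^*}(\lambda)\Big\}e^{-F(\lambda)}.$$
Consistency yields $F(\lambda)\ge\ln t-o(L)$ for each fixed $\lambda$. The function $F$ is $O(L)$-Lipschitz. Apply the bound on a finite $\varepsilon$-net of $\Lambda$ and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 1(a).* If the regret exceeds $AL/\kappa$, there is nothing to prove. Otherwise Lemma 3, the inequality $z(T)\ge z(t)$, and (3) show that $z(T)+o(L)\mathbf 1$ is feasible in (2). ∎

### D.2 Encoding covering problems in comparison data

A *covering system* consists of nonempty sets $S_1,\dots,S_J\subseteq[D]$ and costs $c_1,\dots,c_D\in(0,1]$. We identify $[D]$ with certain arms, called *anchors*, and write $\mathrm{cov}_j(z)=\sum_{k\in S_j}z_k/c_k$.

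**Definition 2.** A regular RA instance *$\eta$-encodes* the system if there are numbers $s_0,\alpha_1,\dots,\alpha_J>0$, a design $\nu\in\mathbb R_+^{\mathcal B}$, and nonnegative vectors $\omega_j$ supported within the support of $\nu$, with the following property. Write $\nu[r]=\nu+\sum_jr_j\omega_j$. For all $z\ge0$ and $r\in\mathbb R_+^J$,
$$I(\tau z,\nu[\tau r])\le s_0+\tau\min_j\big\{r_j+\alpha_j\big((1+\eta)\mathrm{cov}_j(z)+\eta|z|\big)\big\}\quad\text{for all }\tau>0,\tag{5}$$
$$I(\tau z,\nu[\tau r])\ge s_0+\tau\min_j\big\{r_j+\alpha_j\mathrm{cov}_j(z)\big\}-o(\tau)\quad\text{as }\tau\downarrow0.\tag{6}$$

In both constructions below, $\mu^{\rm off}=\mu$ and the best arm is arm $0$, with $\mu_0=3/4$. Each set $S_j$ receives many arms called *leaves*. The offline data almost rule out each leaf. Pulling an anchor in $S_j$ supplies the missing evidence for all leaves of $S_j$ at once.

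We write the online means of an alternative as $\mu+f$, with $f_0=0$. It *lifts* arm $i\neq0$ if $f_i\ge\Delta_i$. By regularity, (1) is a minimum over the admissible alternatives that lift some arm. Its online part is $\sum_{i\ne0}z_if_i^2/(2\Delta_i)$.

**Lemma 4 (with bias).** *Suppose all $c_k=1$. For every $K\ge1+D+J\lceil16/\eta\rceil$, some RA instance with $K$ arms and suitable bias bounds $\eta$-encodes the system.*

*Proof.* Give each set at least $16/\eta$ leaves, and give all anchors and leaves mean $1/4$. Set $V_{0,k}=1/8$ for each anchor $k$. Set $V_{\ell,k}=1/8$ whenever $\ell$ is a leaf of $S_j$ and $k\in S_j$. All other bounds equal 2 and are vacuous.

The design compares arm $0$ with each leaf at weight 1, and with each anchor at any fixed weight $\Gamma\ge1$. Let $v_i$ be the change that an alternative makes to the offline log-odds of $i$ against $0$. The bias constraints become
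$$|f_k-v_k|\le\tfrac18,\qquad|(f_\ell-v_\ell)-(f_k-v_k)|\le\tfrac18,$$
and the objective in (1) is $\sum_i\nu_{0,i}\,\psi(-\frac12,v_i)+\sum_iz_if_i^2$.

Put $s_0=\psi(-\frac12,\frac14)$ and $\alpha_j=1/64$. Let $\omega_j$ equal $1/s_0$ on the pairs $(0,\ell)$ with $\ell$ a leaf of $S_j$, and zero elsewhere.

For a leaf $\ell$ of $S_j$, take $f_\ell=\frac12$, $v_\ell=\frac14$, $f_k=\frac18$ for $k\in S_j$, and all other changes zero. This alternative is admissible and lifts $\ell$. It gives
$$I(\tau z,\nu[\tau r])\le s_0+\tau\Big(r_j+\frac{\mathrm{cov}_j(z)}{64}+\frac{z_\ell}4\Big).\tag{7}$$
Some leaf of $S_j$ has $z_\ell\le\eta|z|/16$, which proves (5).

For (6), take a minimizer. By (7), its value is at most $s_0+O(\tau)$. Lifting an anchor requires $v_k\ge\frac38$, which costs at least $\psi(-\frac12,\frac38)>s_0$. So for small $\tau$, the minimizer lifts a leaf $\ell$ of some $S_j$.

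Then $v_\ell\ge\frac14$, so the pair $(0,\ell)$ alone costs at least $s_0+\tau r_j$. The bound on the value now forces $v_\ell=\frac14+o(1)$ and $v_k=o(1)$. For $k\in S_j$ we obtain
$$f_k\ge v_k+f_\ell-v_\ell-\tfrac18\ge\tfrac18-o(1),$$
which proves (6). ∎

**Lemma 5 (without bias).** *There is a universal $\eta_0\in(0,1)$ with the following property. If $\eta\le\min\{\eta_0,1/J,1/D,\min_kc_k\}$, then an unbiased RA instance $\eta$-encodes the system. One may also require either one of the following:*

*(i) the number of arms is any prescribed $K\ge\eta^{-66}$;*

*(ii) $\alpha_{j+1}\le\eta\alpha_j$ for all $j<J$.*

*Proof.* All implied constants in this proof are universal, and $\eta_0$ is taken small enough.

**Construction.** Let $\epsilon_j=\eta^3$ for (i) and $\epsilon_j=\eta^{j+2}$ for (ii). Put $\delta=\eta^2\min_j\epsilon_j^2$ and $s_0=\delta^4$. Anchor $k$ has mean $\frac34-\delta c_k$. Each set $S_j$ receives one *hub* $o_j$ and at least $\delta^{-8}$ leaves, all with mean $\frac14$. In case (i), $\delta=\eta^8$, so $\eta^{-66}$ arms suffice.

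The design $\nu$ has:

- weight $1$ between arm $0$ and each anchor or hub;
- weight $\epsilon_j$ between $o_j$ and each $k\in S_j$;
- weight $\xi_j\in(0,1]$, chosen below, between $o_j$ and each of its leaves.

The offline part of (1) is
$$Q(f)=\sum_{\{i,i'\}}\nu_{i,i'}\,\psi(\mu_i-\mu_{i'},f_i-f_{i'}).$$
Here $\partial_h\psi(x,h)=\sigma(x+h)-\sigma(x)$, and $\psi(x,h)\asymp h^2$ when $|x|,|x+h|\le1$. The comparison graph is connected, so $Q$ is strictly convex and coercive on $\{f_0=0\}$.

**The cheapest way to lift a leaf.** Fix a leaf $\ell$ of $o_j$. Let $f=f^\ell$ be the unique minimizer of $Q$ over $\{f\in\mathbb R^K:f_0=0,\ f_\ell\ge\frac12\}$, and put $\phi=f_{o_j}$. None of the following operations increases $Q$:

- clipping all coordinates to $[0,\frac12]$;
- giving each leaf other than $\ell$ the value of its hub;
- capping all coordinates other than $f_\ell$ at $\phi$.

By uniqueness, $f_\ell=\frac12$, every other leaf agrees with its hub, and $0\le f_i\le\phi$ for $i\ne\ell$.

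Thus $Q(f^\ell)$ depends on the leaf weights only through $\xi_j$, and it is the same for all leaves of $o_j$. It is concave in $\xi_j>0$, hence continuous. It is also of order $\xi_j$. For the upper bound, change only $f_\ell$. For the lower bound, $f$ changes by at least $\frac14$ across one edge of the path $\ell,o_j,0$. We may therefore choose $\xi_j\asymp s_0$ so that
$$Q(f^\ell)=s_0\quad\text{for every leaf }\ell.$$

At each $i\notin\{0,\ell\}$, stationarity reads
$$\sum_{i'}\nu_{i,i'}\big[\sigma(\mu_i-\mu_{i'}+f_i-f_{i'})-\sigma(\mu_i-\mu_{i'})\big]=0.$$
At $o_j$ it gives $\xi_j(\frac12-\phi)\asymp\phi+\epsilon_j\sum_{k\in S_j}(\phi-f_k)\asymp\phi$. So $\phi\asymp\delta^4$, and in particular $\mu+f\in[0,1]^K$.

Let $\bar f$ be the largest value of $f$ on the anchors. Each other hub is a weighted average of $f_0$ and anchor values, so it lies in $[0,\bar f]$. Since $\sum_{j'}\epsilon_{j'}\le\eta^2$, stationarity at anchor $k$ gives
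$$(1+O(\delta))\,\sigma'(0)f_k=(1+O(\delta))\,\epsilon_j\sigma'(\tfrac12)(\phi-f_k)\mathbf 1\{k\in S_j\}+O(\eta^2\bar f).$$
Maximizing over $k$ shows that $\bar f=O(\epsilon_j\phi)$. Substituting this back, with $\varrho=\sigma'(\frac12)/\sigma'(0)$, gives
$$f_k=\varrho\,\epsilon_j\phi\,\big(\mathbf 1\{k\in S_j\}+O(\eta^2)\big).$$

**Evidence per unit of regret.** Put $g_i=f_i^2/(2\Delta_i)$ for $i\neq 0$, put $g_0=0$, and let
$$\alpha_j=\Big(1-\frac\eta3\Big)\frac{\varrho^2\epsilon_j^2\phi^2}{2\delta}\asymp\epsilon_j^2\delta^7\ge\frac{\delta^8}{\eta^2}.$$
In case (ii), $\alpha_{j+1}/\alpha_j=O(\eta^2)\le\eta$. The coefficients satisfy:

- $\alpha_j/c_k\le g_k\le(1+\eta)\alpha_j/c_k$ for $k\in S_j$;
- $g_k=O(\eta^4\alpha_j/c_k)=O(\eta^3\alpha_j)$ for the other anchors;
- $g_i\le\phi^2=O(\alpha_j\delta/\epsilon_j^2)=O(\eta^2\alpha_j)$ for hubs and for leaves other than $\ell$;
- $g_\ell=\frac14$.

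**Verification.** Let $\omega_j$ equal $1/\psi(0,\frac12-\phi)$ on the edges between $o_j$ and its leaves, and zero elsewhere. The objective for $I(\tau z,\nu[\tau r])$ has the form $Q+\tau P$, where $P\ge0$ is continuous and $P(f^\ell)=r_j+\langle z,g\rangle$.

For (5), evaluate the objective at $f^\ell$, where $\ell$ is the leaf of $o_j$ with the smallest $z_\ell$. This leaf has $z_\ell\le\delta^8|z|=O(\eta^2\alpha_j)|z|$. The coefficient bounds then give (5).

For (6), lifting an anchor or a hub costs $Q\ge c\,\delta^2\eta^2\ge2s_0$, through its edge to arm $0$. On the compact set of alternatives that lift $\ell$, the function $Q$ has the unique minimizer $f^\ell$. So minimizers of $Q+\tau P$ on this set converge to $f^\ell$, and the minimum is at least $s_0+\tau P(f^\ell)-o(\tau)$. Finally, $P(f^\ell)\ge r_j+\alpha_j\mathrm{cov}_j(z)$. ∎

### D.3 From covering requests to schedules

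Fix an $\eta$-encoding, levels $0<q_1<\dots<q_H$, and vectors $0\le r^1\le\dots\le r^H$ in $\mathbb R^J$. For $\tau>0$ and a large integer $n$, define $T_0=0$ and
$$T_h=\lfloor e^{n(s_0+\tau q_h)}\rfloor,\qquad N(t)=\lceil n\,\nu[\tau r^h]\rceil\quad\text{for }T_{h-1}<t\le T_h.$$
Then $|N(T_H)|=O(\ln T_H)$. For small $\tau$ we also have $N(T_H)\le2N(1)$.

**Lemma 6.** *(a) Suppose $y\ge0$ is nonzero and $r_j^i+\alpha_j\mathrm{cov}_j(y)\ge q_i$ for all $j$ and all $i\le h$. Then, for small $\tau$ and all large $n$, $\mathcal C(N,T_h)\le(1+\eta)n\tau|y|$.*

*(b) Fix $\tau$, and suppose a consistent policy has $\mathrm{Reg}(N,T_H)=O(n)$. Let $(\zeta^h)_h$ be a limit point of $(z(T_h)/(n\tau))_h$ as $n\to\infty$. Then $\zeta^1\le\dots\le\zeta^H$, and*
$$(1+\eta)\,\mathrm{cov}_j(\zeta^h)+\eta|\zeta^h|\ge1\quad\text{whenever }r_j^h=q_h-\alpha_j.$$

*Proof.* (a) By (6), (3) and homogeneity, the vector $n\tau(y+\eta|y|\mathbf 1/K)$ has evidence at least
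$$n\big(s_0+\tau q_i-o(\tau)+\kappa\tau\eta|y|/K\big)$$
throughout phase $i\le h$. For small $\tau$, this is at least $\ln T_i$.

(b) Expected play counts are nondecreasing in time. Apply Lemma 3 at $t=T_h$, divide by $n$, and pass to the limit. This gives $I(\tau\zeta^h,\nu[\tau r^h])\ge s_0+\tau q_h$. Now compare with (5). ∎

### D.4 Proof of Theorem 2(b)

Take $D=H=J$, $S_j=\{j,\dots,J\}$ and $c_j=(j+1)/(J+1)$. Encode this system by Lemma 5(ii). Set $q_h=\sum_{i\le h}\alpha_i$, with $q_0=0$, and $r_j^h=q_{j-1}$. The vector $r^h$ does not depend on $h$, so the schedule is static.

The vector $y=c_h\mathbf e_h/(1-\eta)$ satisfies the condition of Lemma 6(a). Indeed, for $j>h$ we have $q_{j-1}\ge q_h$. For $j\le h$, the geometric decay of the $\alpha_i$ gives $q_{j-1}+\alpha_j/(1-\eta)\ge q_h$.

Suppose an anytime policy is $\rho$-competitive. It does not use the horizon, so $|z(T_h)|=\mathrm{Reg}(N,T_h)$ for all $h$ in the same run. Lemma 6 gives nondecreasing vectors $\zeta^h$ with
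$$|\zeta^h|\le\rho'c_h,\qquad\mathrm{cov}_h(\zeta^h)\ge\chi,\qquad\text{where }\rho'=\rho\,\frac{1+\eta}{1-\eta},\quad\chi=\frac{1-\eta\rho'}{1+\eta}.$$

Put $\zeta^0=0$, and let $x_{i,k}=(\zeta_k^i-\zeta_k^{i-1})/c_k\ge0$ for $i,k\in[J]$. For every $h$,
$$\sum_{i\le h\le k}x_{i,k}\ge\chi,\qquad\sum_{i\le h}\sum_k(k+1)x_{i,k}\le\rho'(h+1).$$

Weight the first inequality by $\ln\frac{h+1}h$. Weight the second by $\pi_h=\frac1h-\frac1{h+1}$ for $h<J$ and by $\pi_J=\frac1J$, so that $\sum_{h\ge i}\pi_h=1/i$. Summing over $h$ and using $e\ln x\le x$, we get
$$e\chi\ln(J+1)\le e\sum_{i\le k}x_{i,k}\ln\frac{k+1}i\le\sum_{i,k}x_{i,k}\frac{k+1}i\le\rho'\sum_h\pi_h(h+1)\le\rho'(\ln J+2).$$
If $\rho<e$, this fails when $J$ is large and $\eta$ is small. ∎

### D.5 Proof of Theorem 3(b) and (c)

Place $D=\beta^p$ anchors of cost 1 at the bottom of a complete $\beta$-ary tree of depth $p$. For each internal node and each nonempty subset of its children, include the set of anchors below those children. This gives $J\le2^\beta D$ sets. Fix an $\eta$-encoding, and let $\bar\alpha=\max_j\alpha_j$.

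**Requests.** Start at the root with all its children alive. In each phase, request the set of anchors below the live children, and then discard one live child. When only one remains, move to it and repeat.

This produces $H=p(\beta-1)$ requested sets $S_{j_1},\dots,S_{j_H}$ with a common anchor $k$. Define
$$q_h=h\bar\alpha,\qquad r_j^h=q_h-\alpha_j\mathbf 1\{j=j_h\}.$$
The vectors $r^h$ are nonnegative and nondecreasing. The vector $y=\mathbf e_k$ satisfies the condition of Lemma 6(a) with $h=H$.

Suppose a horizon-aware policy is $\rho$-competitive. There are finitely many request sequences. Choose one $\tau$ that is small enough for all of them, and one subsequence of $n$ along which all the limits in Lemma 6(b) exist. For every request sequence, $|\zeta^H|\le(1+\eta)\rho$.

**Choosing the sequence.** All sequences share the horizon $T_H$, and the policy does not see future counts. Hence $\zeta^h$ depends only on $j_1,\dots,j_h$. After phase $h$, discard the live child whose anchors carry the most $\zeta^h$-mass. These masses are limits of expectations, so the resulting schedule is deterministic.

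By Lemma 6(b), each requested set carries mass at least $\chi=(1-\eta|\zeta^H|)/(1+\eta)$. When $i$ children are alive, the discarded one carries at least $\chi/i$. Discarded subtrees are disjoint, and mass never decreases. So $|\zeta^H|\ge\chi X$, where $X=p\sum_{i=2}^\beta1/i$. Rearranging gives
$$\rho\ge\frac X{(1+\eta)(1+\eta+\eta X)}.\tag{8}$$

**Part (b).** Fix $\beta$, and use Lemma 4 with $\eta=p^{-2}$. Any $K\ge18\cdot2^\beta p^2\beta^p$ suffices. The largest such $p$ is $(1-o(1))\ln K/\ln\beta$. Then (8) gives
$$\rho\ge(1-o(1))\,\frac{\ln\beta-1}{\ln\beta}\,\ln K.$$
Choose $\beta$ with $\ln\beta>2/\varepsilon$.

**Part (c).** Take $\beta=2$, and use Lemma 5(i) with $\eta=\eta_0/(4D)$. Any $K\ge(2^{p+2}/\eta_0)^{66}$ suffices, so we may take $p=\Omega(\log K)$. Here $X=p/2$ and $\eta X\le1$, so (8) gives $\rho\ge p/12$. ∎

### D.6 Proof of Proposition 5

Use the construction of Lemma 4 with one anchor $k$, one set, $K-2$ leaves and anchor weight $\Gamma$. The proofs of (6) and (7) do not depend on the number of leaves. Take $N=\lceil n\nu\rceil$ and $T=\lfloor e^{n(s_0+\tau)}\rfloor$, with $\tau$ small.

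Making $k$ optimal costs offline divergence at least $n\Gamma\psi(-\frac12,\frac38)\ge\Gamma\ln T$. Applying (6) to $z=65\,\mathbf e_k$ gives $\mathcal C(N,T)\le65n\tau$, while (7) gives $\mathcal C(N,T)=\Omega(n)$.

Consider a consistent policy with $z_k(T)=o(n)$. If its regret exceeds $4Kn\tau$, we are done. Otherwise Lemma 3 and (7) give $z_\ell(T)\ge4n\tau-o(n)$ for every leaf $\ell$. The regret is then at least $4(K-2)n\tau-o(n)$, and $4/65>1/17$. ∎

## E Useful Lemmas

Both facts are standard; see Lattimore and Szepesvári (2020, Chapters 5, 10 and 14). In Lemma 7, clipping only moves the estimate toward $\theta_u$.

**Lemma 7 (Chernoff bounds).** *There is a universal $c>0$ such that, for all $n\ge1$ and $x,y>0$,*
$$\Pr\big(n\,d_u(\hat\theta_{u,n},\theta_u)\ge y\big)\le2e^{-y},\qquad\Pr\big(|\hat\theta_{u,n}-\theta_u|\ge x\big)\le2e^{-cnx^2}.$$

**Lemma 8 (Bretagnolle–Huber).** *For probability measures $\mathbb P,\mathbb Q$ and any event $E$,*
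$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}.$$
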